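# The Limits of Accuracy Translation: Hardness of Approximating the Privacy Cost of Top-$k$ and Iceberg Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Accuracy-aware systems such as APEx let an analyst attach an error bound to a query. The system translates this bound into a quoted privacy cost and admits the query if the quote fits the remaining budget. The aim is to quote the least cost at which any mechanism meets the bound on every table.

We show that this aim cannot be met efficiently, even approximately. We work with pure differential privacy, a fixed small failure probability, and $L$ predicates written out explicitly over a domain of size $N$. For every $\gamma>0$, the least cost of a top-$k$ query is NP-hard to approximate within a factor $k^{1/2-\gamma}$. The exponent is tight: a recent smoothing technique of Zou yields a factor $O(\sqrt{k\log 2N}\,\log L)$. For iceberg queries, no polynomial-time algorithm achieves a factor $L^{1/16-\gamma}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

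## 1 Introduction

An analyst who explores sensitive data usually knows how much error is tolerable, but not what privacy parameter will deliver it. The APEx system of Ge, He, Ilyas and Machanavajjhala [11] therefore accepts queries with accuracy bounds. It supports workload counting queries (WCQ), iceberg counting queries (ICQ) and top-$k$ counting queries (TCQ). Before reading the data, its *accuracy translator* quotes a worst-case privacy cost for each mechanism in a fixed suite. The query is denied if every quote exceeds the remaining budget.

### 1.1 The Challenge and The Problem

Ge et al. pose the problem of finding, for a given query and accuracy bound, a mechanism of least privacy cost. APEx minimizes over its own suite, and one may hope that a richer suite would come close to the true minimum.

For numeric answers there is good reason for this hope. The optimal error of an explicit workload can be approximated efficiently within polylogarithmic factors. This holds for mean squared error under pure privacy [3, 13], and for mean squared and maximum error under approximate privacy [19]. Iceberg and top-$k$ queries return bin identifiers, and these results do not cover them. We ask how close an efficient translator can come for such queries.

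The closest hardness results that we know concern succinct inputs, such as range predicates over an exponentially large domain [22], or the privacy of a given program [10]. Here the workload is explicit, its sensitivity is trivial to compute, and any mechanism may be used. Appendix B gives a fuller comparison.

### 1.2 Contributions and Solution Overview

The *overhead* of a translator is the ratio of its quote to the least possible cost. All results concern pure differential privacy, explicit workloads, error bound $\alpha\ge1$ and a fixed failure probability $\beta\le1/6$. Let $\gamma>0$ be any small constant.

- **Top-$k$ queries.** Unless $\mathrm P=\mathrm{NP}$, no polynomial-time translator has overhead $k^{1/2-\gamma}$ (Theorem 4.3). We turn a graph into a query whose expensive bins can reach the top only if the graph has a large independent set.
- **Tightness.** A polynomial-time translator has overhead $O(\sqrt{k\log 2N}\,\log L)$ (Theorem 5.3). Its mechanism is an application of Zou's input smoothing [23]. The overhead of APEx can exceed $k^{1-\gamma}$. So, up to logarithmic factors, its exponent can be lowered from $1$ to $1/2$, and no further unless $\mathrm P=\mathrm{NP}$.
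- **Iceberg queries.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time translator has overhead $L^{1/16-\gamma}$ (Theorem 6.4). Iceberg bins do not compete with one another, so this needs a different reduction, based on anti-concentration. We do not claim that $1/16$ is optimal.

To our knowledge, these are the first polynomial-factor inapproximability results for the optimal privacy cost of a query over an explicit workload.

### 1.3 Organization

Sections 2 and 3 set up the problem. Sections 4 and 5 treat top-$k$ queries, Section 6 treats iceberg queries, and Section 7 concludes. The deferred proofs are in Appendix A.

## 2 Preliminaries and Background

A table over a domain of size $N$ is a histogram $x\in\mathbb N^N$, with no bound on the number of records. Tables $x,x'$ are *neighbors* if $\|x-x'\|_1=1$.

**Definition 2.1 ([8]).** A mechanism $M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr[M(x)\in O]\le e^\epsilon\Pr[M(x')\in O]$ for all neighbors $x,x'$ and all sets $O$.

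We use sequential composition, post-processing and the Laplace mechanism in their standard forms. As in APEx, a mechanism with *data-dependent loss* returns a pair $(\omega,\hat\epsilon)$ from a countable set. The probability of each such pair may change by a factor of at most $e^{\hat\epsilon}$ between neighbors.

Both reductions start from the following theorem.

**Theorem 2.2 (Håstad [14], Zuckerman [24]).** For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{1-\delta}$ (*YES graphs*) from those with none of size greater than $n^\delta$ (*NO graphs*).

Throughout, $n$ is sufficiently large, and implied constants may depend on $\beta$ and $\gamma$.

## 3 Queries and Accuracy

### 3.1 Accuracy Measure

A workload consists of $L$ distinct predicates, or *bins*. It is given as a matrix $\mathbf W\in\{0,1\}^{L\times N}$ with rows $w_i$. Bin $i$ has count $c_i=w_i\cdot x$, and $c_{(k)}$ denotes the $k$th largest count.

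An ICQ has a public threshold $c$ and returns a set of bins. A TCQ has a limit $1\le k<L$ and returns exactly $k$ bins. Its threshold is $c_{(k)}$.

**Definition 3.1 ([11]).** A mechanism is $(\alpha,\beta)$-*accurate* if, on every table, each of the following errors has probability at most $\beta$:

1. returning a bin whose count is more than $\alpha$ below the threshold;
2. omitting a bin whose count is more than $\alpha$ above the threshold.

An answer with neither error is *valid*. We fix $\beta\in(0,1/6]$ and assume $\alpha\ge1$. An accurate mechanism then gives a valid answer with probability at least $2/3$. Conversely, validity with probability $1-\beta$ implies accuracy.

A set $S$ of $k$ bins is valid for a TCQ whenever
$$c_i\ge c_j-\alpha\qquad\text{for all } i\in S,\ j\notin S. \tag{1}$$
Indeed, some $i\in S$ has $c_i\le c_{(k)}$, which excludes the second error. If some $i\in S$ has $c_i<c_{(k)}$, then some $j\notin S$ has $c_j\ge c_{(k)}$, which excludes the first.

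### 3.2 Translators

**Definition 3.2.** For a query and an error bound $\alpha$, let $\mathrm{opt}$ be the infimum of all $\epsilon$ for which an $\epsilon$-DP, $(\alpha,\beta)$-accurate mechanism exists. A *translator* reads the query and $\alpha$ and outputs a quote $\epsilon^u\ge\mathrm{opt}$. It has *overhead* $F$ if $\epsilon^u\le F\cdot\mathrm{opt}$ on every input.

The translator need not produce a mechanism, which only strengthens the hardness results. We bound $\mathrm{opt}$ from below with the packing argument of Hardt and Talwar [13].

**Lemma 3.3.** Suppose that $T$ tables lie within $\ell_1$ distance $\Delta$ of a table $x^0$, and that no answer is valid on two of them. Then $\mathrm{opt}\ge\epsilon_0:=\ln(T/4)/\Delta$. Moreover, if $T\ge4$, every accurate mechanism with data-dependent loss has $\Pr[\hat\epsilon>\epsilon_0]\ge1/3$ on one of these tables.

*Proof.* We may assume $T\ge4$. For each of the tables $x$, let $E_x$ be the event that the answer is valid on $x$ and $\hat\epsilon\le\epsilon_0$. These events are disjoint, so
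$$1\ge\sum_x\Pr[M(x^0)\in E_x]\ge\frac4T\sum_x\Pr[M(x)\in E_x].$$
Some $x$ therefore has $\Pr[M(x)\in E_x]\le1/4$. On this table, $\Pr[\hat\epsilon>\epsilon_0]\ge2/3-1/4$. An $\epsilon$-DP mechanism is the case $\hat\epsilon\equiv\epsilon$. ∎

## 4 Hardness of Translation for TCQ

A bin that is hard to rank privately does not make a top-$k$ query expensive if $k$ easy bins always stand above it. We build a workload with hard bins, called *candidates*, and easy bins, called *guards*. Many candidates can pass the guards at once only on a table that encodes a large independent set.

### 4.1 The Workload

Fix $\gamma\in(0,1/4)$, and put $\ell=\lceil3/\gamma\rceil+1$ and $\delta=1/\ell$. Let $G=(V,E)$ have $n$ vertices, and let $m$ be the least power of two with $m\ge\binom n\ell$. Give each $\ell$-subset $a\subseteq V$ its own row $h_a\in\{\pm1\}^m$ of a Hadamard matrix. Set
$$k=\binom{\lceil n^{1-\delta}\rceil}{\ell}=\Theta(n^{\ell-1}),\qquad\alpha=m/4 .$$

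The domain consists of the *vertices* $v\in V$, the *payload* elements $(z,\tau)\in[m]\times\{\pm1\}$, and the *tags* $j\in[k]$. There are two kinds of bins.

- **Candidate $(a,\sigma)$**, for each $\ell$-subset $a$ and sign $\sigma$. It holds on the vertices of $a$ and on the payload elements $(z,\sigma h_{a,z})$, $z\in[m]$.
- **Guard $(e,j)$**, for each $\ell$-subset $e$ that contains an edge and each $j\in[k]$. It holds on the vertices of $e$, on all payload elements, and on tag $j$.

### 4.2 The Expensive Case

Put many records on each vertex of an independent set $I$. A candidate inside $I$ collects the records of $\ell$ vertices, while a guard collects those of at most $\ell-1$. The candidates inside $I$ now lead, and a few payload records decide the order within each pair $(a,\pm)$.

**Lemma 4.1.** For a YES graph, $\mathrm{opt}\ge\sqrt k/(8\alpha)$.

The proof is in Appendix A.1.

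### 4.3 Shortlist Mechanism

In a NO graph, the most frequent vertices always span an edge. A candidate with two infrequent vertices can exchange them for this edge, and it is then dominated by $k$ guards. Algorithm 1 therefore measures only the few other candidates.

> **Algorithm 1: TCQ-Shortlist**
> 1. Use the Laplace mechanism to estimate each vertex count, each tag count and the total payload count, all to within $\xi=\alpha/(4\ell+8)$.
> 2. Estimate each guard by adding its $\ell+2$ terms.
> 3. Let $U$ be the $\lfloor n^\delta\rfloor+\ell$ vertices with the largest estimates. Discard every candidate $(a,\sigma)$ with $|a\setminus U|\ge2$.
> 4. Use the Laplace mechanism to estimate the remaining candidates to within $\alpha/4$.
> 5. Among the guards and the remaining candidates, return the $k$ bins with the largest estimates.

**Lemma 4.2.** For a NO graph, Algorithm 1 is $(\alpha,\beta)$-accurate at privacy cost $O(n^2\ln n/\alpha)$.

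The proof is in Appendix A.2. The two lemmas give our first main result.

**Theorem 4.3.** Fix $\gamma\in(0,1/4)$. It is NP-hard to distinguish top-$k$ queries with $\mathrm{opt}\ge\sqrt k/(8\alpha)$ from those with $\mathrm{opt}<k^\gamma/(8\alpha)$, even when $L,N\le k^{2+\gamma}$. Hence, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time translator has overhead $k^{1/2-\gamma}$ or $L^{1/4-\gamma}$.

*Proof.* The workload is built in polynomial time. It has $L,N=O(n^{2\ell})=O(k^{2+2/(\ell-1)})$, which is at most $k^{2+\gamma}$. Since $k^\gamma=\Omega(n^3)$, Lemma 4.2 gives $\mathrm{opt}<k^\gamma/(8\alpha)$ for NO graphs.

A translator with overhead $k^{1/2-\gamma}$ thus quotes less than $\sqrt k/(8\alpha)$ for NO graphs. By Lemma 4.1, it quotes at least this value for YES graphs. Now apply Theorem 2.2. The statement for $L$ follows from $L^{1/4-\gamma}\le k^{1/2-\gamma}$. ∎

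The top-$k$ quote of APEx is $2\min\{k,\|\mathbf W\|_1\}\ln(L/2\beta)/\alpha$, where $\|\mathbf W\|_1$ is the largest column sum. For NO graphs we have $\|\mathbf W\|_1\ge k$, so its overhead exceeds $k^{1-\gamma}$. This last statement needs no complexity assumption.

## 5 A Matching Translation for TCQ

A *softmax procedure* with parameter $\eta$ makes $k$ choices in turn. Each choice is from a finite public menu, which may depend on the earlier choices. Every menu item has a score $w\cdot x+b$, with public $w\in\{0,1\}^N$ and $b\in\mathbb R$. It is chosen with probability proportional to $e^{\eta\cdot\text{score}}$.

Zou [23] showed, in the setting of private multiplicative weights, that a rare perturbation of the input makes such a procedure private at a cost of order $\sqrt k$.

**Lemma 5.1 (after Zou [23]).** Let $\beta'\in(0,1)$ and $\rho=\eta\sqrt k$. Independently for each coordinate of $x$, add $\mathrm{Lap}(1/\rho)$ noise with probability $\beta'/N$. Then run a softmax procedure on the result. This mechanism is $\epsilon$-DP for
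$$\epsilon=\rho\big(1+\sqrt{2\ln(2N/\beta')}\big),$$
and it leaves $x$ unchanged with probability at least $1-\beta'$.

To obtain an approximation ratio, we must also rule out queries whose cost is tiny but positive.

**Lemma 5.2.** For every TCQ, either one set of bins is valid on all tables, or $\mathrm{opt}\ge\ln2/(4\alpha)$. A polynomial-time algorithm decides which case holds and finds the set in the first case.

Both lemmas are proved in Appendix A.3.

**Theorem 5.3.** There is a polynomial-time translator for top-$k$ queries with overhead $O(\sqrt{k\ln2N}\,\ln L)$. Its quote is attained by a mechanism that uses polynomially many arithmetic and sampling operations.

*Proof.* In the first case of Lemma 5.2, quote $0$. Otherwise, choose $k$ bins without replacement by the softmax procedure with scores $c_i$ and $\eta=\ln(2kL/\beta)/\alpha$. This is the peeling exponential mechanism [7, 17].

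Each step chooses a bin more than $\alpha$ below the best remaining one with probability at most $Le^{-\eta\alpha}=\beta/(2k)$. So (1) holds with probability at least $1-\beta/2$. Lemma 5.1 with $\beta'=\beta/2$ now gives an accurate mechanism of cost $O(\sqrt{k\ln2N}\,\ln L/\alpha)$. Quote this cost, and compare it with $\mathrm{opt}\ge\ln2/(4\alpha)$. ∎

## 6 Hardness of Translation for ICQ

Guards are useless in an iceberg query, because each bin is compared with $c$ on its own. Instead we control how many counts can lie near $c$ at once.

Each count will be a sum over many blocks, and in each block a bin uses one of three randomly chosen terms. On a table that encodes an independent set, the three terms agree for the bins that belong to its vertices. When the terms disagree in many blocks, the random choices scatter the counts.

### 6.1 The Workload

Fix $\gamma\in(0,1/16)$ and put $\delta=\gamma$. For a graph $G=(V,E)$ with $n$ vertices, set
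$$r=n^3,\qquad m=n^5,\qquad L=rm=n^8,\qquad\alpha=L/10,$$
$$p=\lfloor Ln^{-\delta}/2\rfloor,\qquad t=\lceil\sqrt p\,\ln n\rceil,\qquad c=Lt .$$

The domain has $r$ blocks. Block $j$ contains a *helper* $(v,j)$ for each $v\in V$, and $m$ pairs $\{z^+,z^-\}$ of *payload* elements. There are $L$ pairs in total, and $N=2L+n^4$.

We draw $L$ bins independently. A bin picks a uniform *owner* $u\in V$. Then, independently in each block $j$, it picks one of three options uniformly:

1. It holds on one uniformly random element of each payload pair of the block, chosen independently.
2. It holds on the helper $(u,j)$.
3. It holds on $(u,j)$ and on $(v,j)$ for all neighbors $v$ of $u$.

It holds on nothing else. Two bins use option 1 on the same set of blocks with probability $(5/9)^r$, so all bins are distinct with probability $1-o(1)$.

**Lemma 6.1.** For a YES graph, with probability $1-o(1)$ over the workload,
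$$\mathrm{opt}=\Omega\big(n^{(8-\delta)/2}/(\alpha\ln n)\big).$$

For a table $x$, let $M_j$ be the number of payload records in block $j$. Let $\mu(x)$ be the $n^2$-th largest of $M_1,\dots,M_r$. The next lemma is the core of the reduction, and it holds for all tables simultaneously.

**Lemma 6.2.** For a NO graph, the following holds with probability $1-o(1)$ over the workload. On every table with $\mu(x)>0$, at most $5n^{7+\delta}$ bins have $|c_i-c|\le\mu(x)/20$.

The proofs are in Appendices A.4 and A.5.

### 6.2 Screening Mechanism

Algorithm 2 starts with a coarse measurement, in the spirit of the multi-poking mechanism of APEx. If few bins remain undecided, they can be settled cheaply. If many remain, Lemma 6.2 shows that all but a few blocks hold little payload, and then every count can be estimated cheaply.

> **Algorithm 2: ICQ-Screen**, with $b=\alpha\,n^{-(7+\delta)/2}$ and $\zeta=\alpha\sqrt n$
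> 1. Compute $\hat x=x+\mathrm{Lap}(b)^N$ and $U=\{i:|w_i\cdot\hat x-c|\le\zeta\}$.
> 2. If $|U|\le5n^{7+\delta}$, decide the bins outside $U$ from $\hat x$. Decide the bins in $U$ by Lemma 5.1, with one binary choice per bin, and stop.
> 3. Otherwise, call a block *heavy* if its payload count in $\hat x$ exceeds $41\zeta$.
> 4. Measure each helper, and each payload element of a heavy block, with fresh $\mathrm{Lap}(b)$ noise.
> 5. Estimate the contribution of all other records to each bin with a mechanism for small tables (Theorem A.1).
> 6. Return the bins whose combined estimate exceeds $c$.

**Lemma 6.3.** If the workload has the property in Lemma 6.2, then Algorithm 2 is $(\alpha,\beta)$-accurate at privacy cost $O(n^{(7+\delta)/2}\ln^2n/\alpha)$.

The proof is in Appendix A.6.

**Theorem 6.4.** Fix $\gamma\in(0,1/16)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time translator for iceberg queries has overhead $L^{1/16-\gamma}$.

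*Proof.* The query can be sampled in polynomial time. By Lemmas 6.1–6.3, with probability $1-o(1)$,

- a YES graph gives $\alpha\cdot\mathrm{opt}>n^{4-4\gamma}=L^{1/2-\gamma/2}$;
- a NO graph gives $\alpha\cdot\mathrm{opt}<n^{7/2+4\gamma}=L^{7/16+\gamma/2}$.

Comparing the quote with $L^{1/2-\gamma/2}/\alpha$ therefore solves the problem of Theorem 2.2 with bounded error. ∎

## 7 Conclusions

For top-$k$ queries under pure differential privacy, efficient accuracy translation has approximation threshold $\sqrt k$, in the sense of Theorems 4.3 and 5.3. For iceberg queries, a polynomial overhead is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under that assumption, both hardness proofs also cover randomized translators that succeed with probability $2/3$.

The expensive instances need only tables of polynomial size, and by Lemma 3.3 they remain expensive under data-dependent accounting. The cheap instances are answered by explicit, efficient mechanisms. On these workloads, the hard part is promising in advance that a cheap mechanism will succeed on every table. Unless $\mathrm P=\mathrm{NP}$, an efficient deterministic engine that makes this promise must deny some top-$k$ queries that need less than a $k^{-1/2+\gamma}$ fraction of its remaining budget.

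The best exponent in terms of $L$ remains open for both query types, as does the corresponding question for approximate differential privacy.

## A Theorems and Proofs

### A.1 Expensive Top-$k$ Queries (Lemma 4.1)

Let $I$ be an independent set of size $\lceil n^{1-\delta}\rceil$. It has exactly $k$ subsets of size $\ell$. Fix one of them, $a_0$, and put $s_{a_0}=0$. For each of the other $k-1$ subsets $a$, choose a sign $s_a$.

Let $g=\sum_as_ah_a\in\mathbb Z^m$. By orthogonality,
$$h_a\cdot g=s_am\quad(a\subseteq I),\qquad\|g\|_1\le\sqrt m\,\|g\|_2\le m\sqrt k .$$
Let $x^0$ contain $B=\lceil m\sqrt k\rceil+1$ records on each vertex of $I$ and nothing else. Form $x^s$ by adding $|g_z|$ records on $(z,\operatorname{sign}g_z)$ for each $z$ with $g_z\ne0$.

On $x^s$, a candidate $(a,\sigma)$ with $a\subseteq I$ has count
$$\ell B+\tfrac12\big(\|g\|_1+\sigma\,h_a\cdot g\big)=C+2\alpha\,\sigma s_a,\qquad C:=\ell B+\tfrac12\|g\|_1 .$$
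Every other bin contains at most $\ell-1$ vertices of $I$. For guards, this is because $I$ is independent. The count of such a bin is at most $(\ell-1)B+\|g\|_1<C$.

Thus $k-1$ bins have count $C+2\alpha$, two have count $C$, and all others have less. So $c_{(k)}=C$. For each $a\subseteq I$ other than $a_0$, a valid answer must contain $(a,s_a)$ and omit $(a,-s_a)$. A valid answer therefore determines $s$.

Lemma 3.3 with $T=2^{k-1}$ and $\Delta=4\alpha\sqrt k$ gives
$$\mathrm{opt}\ge\frac{(k-3)\ln2}{4\alpha\sqrt k}\ge\frac{\sqrt k}{8\alpha}.\qquad∎$$

### A.2 Shortlist Mechanism (Lemma 4.2)

**Privacy proof.** Step 1 measures $n+k+1$ disjoint counts. It reaches error $\xi$ with probability $1-\beta/2$ at cost $\ln(2(n+k+1)/\beta)/\xi$.

At most $R=2n|U|^{\ell-1}=O(n^2)$ candidates survive step 3, whatever the outcome of step 1. Step 4 therefore reaches error $\alpha/4$ with probability $1-\beta/2$ at cost $4R\ln(2R/\beta)/\alpha$. The total cost is $O(n^2\ln n/\alpha)$.

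**Accuracy proof.** Assume that both steps succeed. Every guard and every surviving candidate is then estimated to within $\alpha/4$. Hence (1) holds whenever the omitted bin was not discarded.

Now let $(a,\sigma)$ be discarded, let $y$ be its count, and take distinct $u,u'\in a\setminus U$. We have $|U\setminus a|\ge\lfloor n^\delta\rfloor+2$, so $U\setminus a$ contains an edge $\{v,v'\}$. Put
$$e=(a\setminus\{u,u'\})\cup\{v,v'\}.$$
By the choice of $U$, we have $x_v+x_{v'}\ge x_u+x_{u'}-4\xi$. Guards count every payload record, so each of the $k$ guards $(e,j)$ has count at least $y-4\xi\ge y-\alpha/2$.

The $k$th largest estimate is therefore at least $y-3\alpha/4$, and every returned bin has count at least $y-\alpha$. This proves (1). ∎

### A.3 The Top-$k$ Translator (Lemmas 5.1 and 5.2)

**Proof of Lemma 5.1.** The argument is Zou's, and we include it for completeness. The last claim is a union bound.

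Fix a sequence of choices, the coordinate in which two neighbors differ, and the noise in all other coordinates. Let $f(\xi)\in(0,1]$ be the probability of the sequence when the remaining coordinate has the real value $\xi$. Each choice contributes to $(\ln f)''$ the variance of a $\{0,1\}$ variable multiplied by $-\eta^2$. Hence $(\ln f)''\ge-\rho^2$.

Put $\theta=\beta'/N$. After the perturbation, the probability of the sequence is $h=(1-\theta)f+\theta g$, where $g$ is the convolution of $f$ with $\frac\rho2e^{-\rho|\cdot|}$. Note that $|g'|\le\rho g$. Let $u=\sqrt{2\ln(2/\theta)}\ge1$. We claim that $|h'|\le\rho(1+u)h$.

At a given point, write $|(\ln f)'|=\rho(1+v)$. If $v\le u$, the claim is immediate. If $v>u$, move in the direction in which $f$ increases and use the bound on $(\ln f)''$. This gives
$$\frac gf\ge\frac12\int_0^\infty e^{vs-s^2/2}\,ds\ge\frac12e^{v^2/2},\qquad\text{so}\qquad\frac{\theta g}f\ge e^{(v^2-u^2)/2}\ge v-u .$$
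It follows that
$$\rho(1+u)h-|h'|\ge\rho\big(\theta gu-(1-\theta)(v-u)f\big)\ge0 .$$
So $\ln h$ is $\epsilon$-Lipschitz. Averaging over the noise in the other coordinates proves $\epsilon$-DP. ∎

**Proof of Lemma 5.2.** Let $a=\lfloor\alpha\rfloor+1\le2\alpha$, and define the table $x^0$ by $x^0_z=2a\cdot2^z$ for $z\in[N]$. The bins are distinct, so their counts on $x^0$ are distinct multiples of $2a$. Let $S$ be the top-$k$ set of $x^0$. Test whether $w_i\ge w_j$ coordinatewise for all $i\in S$ and $j\notin S$. If so, $S$ is valid on every table.

Otherwise there are $i\in S$, $j\notin S$ and $z$ with $w_{i,z}=0$ and $w_{j,z}=1$. Consider the tables obtained from $x^0$ by adding $0,a,3a,5a,\dots$ records on $z$. On each of them, any two counts differ by at least $a>\alpha$, so the true top-$k$ set is the only valid answer.

Eventually $j$ passes $i$, so the top-k set is no longer $S$. Two consecutive tables therefore have different valid answers. They are at distance at most $4\alpha$, so an accurate $\epsilon$-DP mechanism has $2/3\le e^{4\alpha\epsilon}/3$. ∎

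### A.4 Expensive Iceberg Queries (Lemma 6.1)

Define $A\in\{0,\pm1\}^{L\times L}$ by $A_{i,z}=w_i(z^+)-w_i(z^-)$. Given the owners and the options, its nonzero entries are independent uniform signs.

Let $I$ be an independent set with $|I|\ge n^{1-\delta}$. With probability $1-o(1)$, at least $p$ bins have their owner in $I$. Condition on the owners, and relabel so that $1,\dots,p$ are such bins.

For $s\in\{\pm1\}^p$, put $g=\sum_{i\le p}s_iA_i$. Call $s$ *good* if
$$\|g\|_\infty\le t\qquad\text{and}\qquad s_i\,A_i\cdot g\ge L/8\quad\text{for all }i\le p .$$

**Most sign vectors are good.** Fix $s$ and $i$, and let $g^{(i)}=g-s_iA_i$, which is independent of $A_i$. Hoeffding's inequality gives three bounds.

- We have $\|g^{(i)}\|_\infty\le t-1$, except with probability $2Le^{-(t-1)^2/(2p)}$.
- Bin $i$ uses option 1 in at least $r/4$ blocks, so that $\|A_i\|_2^2\ge L/4$, except with probability $e^{-\Omega(r)}$.
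- Given the first event, $|A_i\cdot g^{(i)}|\le L/8$, except with probability $2e^{-L/(128t^2)}$.

All three exceptional probabilities are $n^{-\omega(1)}$, since $t^2/p\ge\ln^2n$ and $L/t^2=\Omega(n^\delta/\ln^2n)$. Also,
$$s_iA_i\cdot g=\|A_i\|_2^2+s_iA_i\cdot g^{(i)}.$$
A union bound over $i$ shows that each $s$ is good with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ at least $2^{p-1}$ sign vectors are good.

**The packing.** Let $x^0$ have $t$ records on each payload element, $mt$ records on each helper $(v,j)$ with $v\in I$, and no other records. For a bin whose owner lies in $I$, each of the three options contributes exactly $mt$. For option 3, this uses the independence of $I$. The count of such a bin is therefore $rmt=c$.

For a good $s$, form $x^s$ by changing the counts on each pair $z^\pm$ to $t\pm g_z$. This is a table, and $\|x^s-x^0\|_1\le2Lt=20\alpha t$. Bin $i\le p$ now has count $c+A_i\cdot g$. Since $L/8>\alpha$, a valid answer on $x^s$ determines $s$. Lemma 3.3 gives
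$$\mathrm{opt}\ge\frac{(p-3)\ln2}{20\alpha t}=\Omega\Big(\frac{\sqrt p}{\alpha\ln n}\Big).\qquad∎$$

### A.5 Few Bins Lie near the Threshold (Lemma 6.2)

We use two classical inequalities.

- **Kolmogorov–Rogozin [20].** Let $Q(X;\lambda)=\sup_y\Pr[y\le X\le y+\lambda]$. There is an absolute constant $C$ such that, for independent $X_j$ and $\lambda>0$,
$$Q\Big(\sum_jX_j;\lambda\Big)\le C\Big(\sum_j\big(1-Q(X_j;\lambda)\big)\Big)^{-1/2}.$$
- **Relative Vapnik–Chervonenkis bound** (a consequence of [5, Theorem 5.1]). Take $L$ independent samples from one distribution, and a class of events with growth function $\Pi$. With probability at least $1-1/L$, every event $\mathcal E$ in the class contains at most $2L\Pr[\mathcal E]+O(\ln\Pi(2L)+\ln L)$ samples.

**Step 1: two properties of the workload.** Let $A$ be as in Appendix A.4. For fixed unit vectors $\phi,\psi$, conditioning on the options and applying Hoeffding's inequality gives
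$$\Pr\big[|\phi^\top A\psi|>3.5\sqrt L\big]\le2e^{-6L}.$$
The unit sphere has a $1/4$-net of size at most $9^L$, and $\|A\|_{\rm op}$ is at most twice the maximum over pairs of net points. Hence, with probability $1-o(1)$,
$$\|A\|_{\rm op}\le7\sqrt L. \tag{2}$$

Next, for a set $H$ of at most $2n^7$ payload pairs, describe a bin $i$ by the following features: its $r$ indicators of option 1, its $n^4$ helper entries, and the entries $A_{i,z}$ for $z\in H$. A *slab* is the event that a given linear function of these features lies in a given interval.

For each $H$, slabs have VC dimension $O(n^7)$, and there are at most $(L+1)^{2n^7}$ sets $H$. By Sauer's lemma, the class of all slabs has $\ln\Pi(2L)=O(n^7\ln n)$. So with probability $1-o(1)$,
$$\text{every slab }\mathcal E\text{ contains at most }2L\Pr[\mathcal E]+O(n^7\ln n)\text{ bins}. \tag{3}$$
Here $\Pr[\mathcal E]$ refers to a fresh random bin.

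Assume (2) and (3), and fix any table $x$ with $\mu=\mu(x)>0$.

**Step 2: reduction to a slab.** Put $d_z=(x_{z^+}-x_{z^-})/2$. If bin $i$ uses option 1 in block $j$, then that block contributes $M_j/2+\sum_{z\in\text{block }j}A_{i,z}d_z$ to its count.

Let $J$ be a set of $n^2$ blocks with the largest values $M_j$. Let $H$ consist of all pairs in these blocks, together with all other pairs that have $|d_z|>\mu/n^4$. A block outside $J$ has $\sum_z|d_z|\le\mu/2$. Therefore
$$|H|\le n^2m+rn^4=2n^7,\qquad\sum_{z\notin H}d_z^2\le\frac\mu{n^4}\cdot\frac{r\mu}2=\frac{\mu^2}{2n}.$$

Define the truncated count $\tilde c_i=c_i-\sum_{z\notin H}A_{i,z}d_z$. It is a linear function of the features associated with $H$. By (2),
$$\sum_i(c_i-\tilde c_i)^2\le49L\cdot\frac{\mu^2}{2n},$$
so only $O(n^7)$ bins have $|c_i-\tilde c_i|>\mu/20$. Every other bin with $|c_i-c|\le\mu/20$ lies in the slab
$$\mathcal E=\{|\tilde c-c|\le\mu/10\}.$$

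**Step 3: the probability of the slab.** Let $y_{v,j}$ be the number of records on the helper $(v,j)$. Say that $u$ is *matched* in block $j\in J$ if
$$y_{u,j}>M_j/4\qquad\text{and}\qquad\sum_{v:\{u,v\}\in E}y_{v,j}\le M_j/4 .$$
Two adjacent vertices cannot be matched in the same block. Each block of $J$ thus has at most $n^\delta$ matched vertices. Consequently, at most $2n^\delta$ vertices are matched in at least half of the blocks of $J$.

Condition on the owner of a fresh bin being any other vertex $u$. Then $\tilde c=\sum_jX_j$ is a sum of independent block contributions, and those with $j\in J$ are not truncated. Let $j\in J$ be a block in which $u$ is not matched. There are two cases.

- *Case 1: $y_{u,j}\le M_j/4$.* Option 2 gives $X_j\le M_j/4$ and has probability $1/3$. Under option 1, $X_j$ is symmetric about $M_j/2$. So $X_j\ge M_j/2$ with probability at least $1/6$.
- *Case 2: the neighbors' helpers hold more than $M_j/4$ records.* Then options 2 and 3 give values more than $M_j/4$ apart, each with probability $1/3$.

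Since $M_j/4>\mu/5$, both cases give $Q(X_j;\mu/5)\le5/6$. There are at least $n^2/2$ such blocks, so the Kolmogorov–Rogozin inequality gives $\Pr[\mathcal E\mid u]=O(1/n)$. Averaging over the owner,
$$\Pr[\mathcal E]\le2n^{\delta-1}+O(1/n).$$

By (3) and Step 2, the number of bins with $|c_i-c|\le\mu/20$ is at most $4n^{7+\delta}+O(n^7\ln n)\le5n^{7+\delta}$. ∎

### A.6 Screening Mechanism (Lemma 6.3)

Step 5 uses the following theorem, restated for unnormalized counts. The same rate in expectation was first proved by Fitzsimons [9].

**Theorem A.1 (Zou [23, Theorem 2]).** Let $0<\epsilon\le1$ and $0<\beta'<1/2$. Consider $L$ counting queries on tables of exactly $n_0$ records over a domain of size $d\ge2$. There is a mechanism, $\epsilon$-DP under replacement of one record, whose maximum error is
$$O\Big(\sqrt{n_0\ln(2d/\beta')\ln(2L)/\epsilon}\Big)$$
with probability at least $1-\beta'$. It runs in time polynomial in $n_0$, $d$ and $L$.

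**Details of steps 2 and 5.** In step 2, the menu for bin $i$ is "return", with score $c_i-c$, and "omit", with score $0$. We take $\eta=\ln(4L/\beta)/\alpha$ and $\beta'=\beta/4$.

In step 5, put $n_0=\lceil42r\zeta\rceil=O(\alpha n^{7/2})$. Sort the payload records of the non-heavy blocks in a fixed order of the domain, and keep the first $n_0$. If there are fewer, pad with a dummy element that satisfies no predicate. Adding or removing an input record replaces at most one record of the result. Apply Theorem A.1 with target error $\alpha/2$ and $\beta'=\beta/2$.

**Privacy proof.** Step 1 costs $1/b=n^{(7+\delta)/2}/\alpha$. Given any outcome of step 1, the later steps have the following costs.

- Step 2 costs $O(n^{(7+\delta)/2}\ln^{3/2}n/\alpha)$, by Lemma 5.1.
- Step 4 costs $1/b$.
- Step 5 costs $O(n_0\ln^2n/\alpha^2)=O(n^{7/2}\ln^2n/\alpha)$. This is less than $1$, as Theorem A.1 requires.

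Sequential composition gives the stated bound.

**Accuracy proof.** A $\mathrm{Lap}(1)$ variable has moment generating function $(1-s^2)^{-1}\le e^{2s^2}$ for $|s|\le1/2$. Taking $s=1/(2\sqrt q)$ shows that a sum of $q$ independent $\mathrm{Lap}(b)$ variables has absolute value at most $b\sqrt q\ln^2n$, except with probability $n^{-\omega(1)}$.

We have $b\sqrt N\ln^2n\le\zeta$. So with probability $1-o(1)$, step 1 estimates every $c_i$ and every $M_j$ to within $\zeta$. Assume this. The bins outside $U$ then lie on the side of $c$ that $\hat x$ indicates, and the bins in $U$ have $|c_i-c|\le2\zeta$.

*Case 1: $|U|\le5n^{7+\delta}$.* On the unperturbed table, a bin with $|c_i-c|>\alpha$ is mislabeled with probability at most $e^{-\eta\alpha}=\beta/(4L)$. Including the perturbation, step 2 fails with probability at most $\beta/2$.

*Case 2: $|U|>5n^{7+\delta}$.* Lemma 6.2 forces $\mu(x)<40\zeta$. Every heavy block has $M_j>40\zeta$, so there are fewer than $n^2$ heavy blocks. Step 4 thus measures at most $2n^2m+n^4\le3n^7$ elements. With probability $1-o(1)$, its error on every bin is at most $b\sqrt{3n^7}\ln^2n\le\alpha/2$.

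Every other block has $M_j\le42\zeta$, so step 5 drops no records. Its error is at most $\alpha/2$ with probability at least $1-\beta/2$. All combined estimates are then within $\alpha$, and the answer is valid.

The total failure probability is at most $\beta/2+o(1)\le\beta$. ∎

## B Related Work

**Accuracy constraints in DP.** Ligett et al. [15] search for a small privacy level for a given learning mechanism, and they introduced the data-dependent accounting used in Section 2. APEx [11] also chooses the mechanism, and CacheDP [16] reuses earlier answers. Our results bound what any efficient choice of mechanism can guarantee for a single query.

**Optimal mechanisms for a given workload.** The approximation algorithms of [3, 13, 19] concern numeric answers. There, optimal mechanisms can essentially be taken to add data-independent noise, so the analysis need not search for a worst table. For top-$k$ and iceberg queries the difficulty depends on the table, and our reductions hide an independent set in the worst one.

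**Private top-$k$ selection.** Mechanisms [7, 12] and lower bounds [2, 21] for this problem address the worst case over workloads. They do not compare a quote with the optimum for the workload at hand. The improvement from $k$ to $\sqrt{k\log N}$ in Section 5 comes directly from Zou's smoothing [23], which followed the work of Fitzsimons [9] on query release. Our addition in that section is Lemma 5.2.

**Computational hardness in DP.** Computing the sensitivity of succinctly described range queries is NP-hard [22]. Verifying or approximating the privacy level of a given program is also hard [6, 10]. Computing the optimal composition bound is #P-hard, although it can be approximated efficiently [18]. None of these results concerns the minimum over all mechanisms for an explicit query.

**Techniques.** Our use of $\ell$-subsets follows the idea of gap amplification by graph products [4]. Encoding independent sets as satisfiable subsystems of linear relations goes back to Amaldi and Kann [1]. The guards of Section 4 and the random options of Section 6 realize these ideas with $0/1$ predicates and a common threshold, in a way that controls the privacy cost on every table.
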